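# Smoothing Neural Network for Nonsmooth, Nonconvex Minimization Over Compact Convex Sets Without Slater's Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the minimization of a locally Lipschitz function under affine equalities and convex inequalities whose feasible set is nonempty and bounded. The smoothing network of Bian and Chen is built from a known strictly feasible point. We propose a two-layer network, also an ordinary differential equation, that needs no constraint qualification. If the penalty weight grows fast enough, in a sense that depends only on the constraints, then from any initial state the velocity is square integrable and vanishes, the objective values converge, and all accumulation points are Clarke stationary. Exponential growth suffices for all strictly feasible and all semialgebraic constraints. The growth requirement is the integrability of an explicit function of time, and an example shows that decay of order $1/t$ is not enough. For every growth rate, the distance to the stationary set vanishes in time average.**

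***Index Terms*—Clarke stationary point, constraint qualification, neural network, self-contracted curve, smoothing approximation.**

## I. Introduction

A neural network for optimization is a dynamical system whose state approaches the solutions of a given problem. It is most useful when it can be assembled from the data without first solving an auxiliary problem. We are concerned with

$$\min\ f(x)\quad\text{such that}\quad Ax=b,\quad g(x)\le 0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz, $g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ are convex, and $A$ has arbitrary rank. Let $\mathbb X$ be the feasible set. A point $x^*\in\mathbb X$ is *Clarke stationary* if some $\xi^*$ in the Clarke subdifferential $\partial f(x^*)$ [1] satisfies $\langle\xi^*,x-x^*\rangle\ge0$ for all $x\in\mathbb X$. The set of these points is denoted by $\mathbb X^*$.

Early networks for nonsmooth problems were differential inclusions with an exact penalty parameter [2], [3]. Bian and Chen [4] used smoothing to obtain a differential equation whose penalty parameter is computed online. Their main result [4, Th. 3] states that, for bounded $\mathbb X$, each trajectory $u$ satisfies $\dot u\in L^2$ and $\dot u(t)\to0$, that $f(u(t))$ converges, and that all accumulation points lie in $\mathbb X^*$. Their network contains the projection onto the null space of $A$ and a *Slater point*, that is, a point $\hat x$ with

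$$A\hat x=b,\qquad \max_i g_i(\hat x)<0. \tag{2}$$

Later networks use time-varying auxiliary functions [5] or, for pseudoconvex objectives, avoid matrix inversion [6]. As far as we know, the penalty networks available for general nonconvex $f$ still assume an interior point.

Constraints without a Slater point appear in hierarchical optimization. Attouch and Czarnecki [7] proved convergence of penalty dynamics under an integrability condition on the penalty weight, but for convex objectives. For nonconvex objectives with smoothness or other structure, the methods in [8]–[10] find approximately stationary points. Convergence of the whole sequence has been studied for particular smoothing schemes through the Kurdyka–Łojasiewicz inequality [11]. We know of no penalty dynamics for which every accumulation point is proved stationary when $f$ is merely locally Lipschitz and no constraint qualification holds.

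This paper makes three contributions. First, we obtain all the conclusions of [4, Th. 3] without (2), using a network that contains neither a feasible point nor a projection. For arbitrary convex constraints with nonempty bounded $\mathbb X$, every sufficiently fast penalty schedule works, independently of $f$ and of the initial state. One fixed schedule covers every problem in [4, Th. 3] and every semialgebraic constraint system, including problems without Lagrange multipliers. The main step is a bound on the penalty force that is independent of the growth of the penalty weight. Second, we show that our integrability condition on the schedule cannot be relaxed to decay of order $1/t$. Third, we show that the assertion $\dot u(t)\to0$ can fail for the network in [4], so our theorem also repairs that conclusion.

Section II introduces smoothing functions and penalties, and Section III defines the network. Section IV states the convergence results, and Section V gives examples and the sharpness result. The proofs are in the Appendix. We write $\|\cdot\|$ for the Euclidean norm, $s_+=\max\{0,s\}$, and $d(x)=\operatorname{dist}(x,\mathbb X)$. The projection $\Pi$ onto $\mathbb X$ is used only in proofs.

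## II. Smoothing Approximation

The following assumption is in force throughout.

**(A)** The set $\mathbb X$ is nonempty and bounded.

*Definition 1:* A *smoothing function* of a locally Lipschitz function $h$ is a map $\tilde h:\mathbb R^n\times(0,1]\to\mathbb R$ with the following properties.

1. The gradient $\nabla\tilde h$ with respect to $x$ exists and is continuous in $(x,\mu)$.
2. $\tilde h(x,\mu)\to h(x)$ as $\mu\downarrow0$.
3. If $x_k\to x$ and $\mu_k\to0$, then $\{\nabla\tilde h(x_k,\mu_k)\}$ is bounded and its accumulation points lie in $\partial h(x)$.
4. For each bounded set there is $\kappa>0$ such that $|\tilde h(x,\mu)-\tilde h(x,\mu')|\le\kappa|\mu-\mu'|$ for all $x$ in that set.

This follows [4, Def. 1]. We make explicit the joint continuity and boundedness used there, and require 4) only locally. Convolution with a smooth compactly supported probability kernel always gives a smoothing function, and closed forms are listed in [4].

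By 1) and 3), $\nabla\tilde h$ is bounded when $x$ is bounded. Along a bounded $C^1$ path $(x(t),\mu(t))$, the value of $\tilde h$ is locally Lipschitz in $t$, and

$$\frac{d}{dt}\tilde h(x,\mu)\le\langle\nabla\tilde h(x,\mu),\dot x\rangle+\kappa|\dot\mu|\quad\text{a.e.} \tag{3}$$

*Definition 2:* A *penalty pair* $(q,\tilde q)$ consists of a convex function $q:\mathbb R^n\to[0,\infty)$ with zero set $\mathbb X$ and a function $\tilde q\ge q$ that is convex in $x$ and satisfies 1), 2), and 4) of Definition 1 for $h=q$.

Take smoothing functions $\tilde g_i\ge g_i$ that are convex in $x$, for instance by convolution with an even kernel. They give the *quadratic pair*

$$
\begin{aligned}
q(x)&=\tfrac12\|Ax-b\|^2+\tfrac12\sum_i g_i(x)_+^2,\\
\tilde q(x,\mu)&=\tfrac12\|Ax-b\|^2+\tfrac12\sum_i \tilde g_i(x,\mu)_+^2 .
\end{aligned} \tag{4}
$$

If the only constraint is $g\le0$ with a convex $C^1$ function $g\ge0$, then $q=\tilde q=g$ is another penalty pair. For any pair, define

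$$\omega(s)=\max\{d(x):q(x)\le s\},\qquad s>0.$$

*Proposition 1:* The function $\omega$ is finite, positive, and nondecreasing, and $\omega(s)\to0$ as $s\downarrow0$. Moreover,

$$q(x)\ge s\,d(x)/\omega(s)\quad\text{whenever } d(x)>\omega(s). \tag{5}$$

## III. Proposed Neural Network

Fix a smoothing function $\tilde f$ of $f$ and a penalty pair. A *schedule* is a nonincreasing $C^1$ function $\varepsilon:[0,\infty)\to(0,1]$ that tends to zero. It determines the smoothing parameter $\nu(t)=\int_t^\infty e^{-s}\varepsilon(s)\,ds$, which satisfies

$$0<\nu(t)\le|\dot\nu(t)|=e^{-t}\varepsilon(t). \tag{6}$$

The *default schedule* is $\varepsilon(t)=e^{-t}$. The network is

$$
\begin{cases}
\dot u=v-u,\\
\dot v=-\nabla\tilde f(u,\nu)-\sigma\nabla\tilde q(v,\nu),
\end{cases} \tag{7}
$$

with arbitrary $u(0),v(0)\in\mathbb R^n$ and

$$\sigma=\frac1{\varepsilon(t)}+\|\nabla\tilde f(u,\nu)\|\,\big(\tilde q(v,\nu)-1\big)_+ .$$

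The output is $u$. The second term of $\sigma$ is a feedback in the spirit of [4]. It prevents escape when $f$ decreases rapidly outside $\mathbb X$, and it vanishes after a finite time. Along a solution we write

$$\xi(t)=\nabla\tilde f(u(t),\nu(t)),\qquad F(t)=\sigma\nabla\tilde q(v(t),\nu(t)),$$

and call $F$ the *penalty force*.

The objective is evaluated at $u$, while the penalty is evaluated at $v=u+\dot u$. Related devices are the averaging in [12], [13] and the velocity constraints in [14]. Here the effect is that the power supplied by the penalty is at most $\|F\|\,d(u)$, up to a smoothing error. The derivative of the penalty weight never enters the energy estimate.

## IV. Existence and Limit Behavior

*Theorem 1:* For every schedule and initial state, (7) has a $C^1$ solution. Every maximal solution is defined and bounded on $[0,\infty)$. It is unique if $\nabla\tilde f$ and $\nabla\tilde q$ are locally Lipschitz in $x$, locally uniformly in $\mu$.

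*Theorem 2:* For every schedule and every solution of (7), there are constants $t_0,K,M$ such that, for all $t\ge t_0$:

1. $\max\{d(u(t)),d(v(t))\}\le\delta(t):=K\big(e^{-t/2}+\omega(\varepsilon(t/3))\big)$;
2. $\sigma=1/\varepsilon(t)$;
3. $\int_t^{t+1}\|F(s)\|\,ds\le M$.

Part 3) takes the place of the multiplier bound that a Slater point provides. To prove it, we show that the graph of $v$ is a self-contracted curve for a suitable non-Euclidean norm, and then apply a theorem of Stepanov and Teplitskaya [15]. Length bounds of this kind for unforced convex gradient flows go back to [16], [17].

Our main result uses either of the following conditions.

**(C1)** $\displaystyle\int_0^\infty\omega(\varepsilon(t))\,dt<\infty$.

**(C2)** The set $f(\mathbb X^*)\subset\mathbb R$ has empty interior.

*Theorem 3:* Assume (A), and let $(u,v)$ be any solution of (7). If (C1) holds, then

1. $\dot u\in L^2(0,\infty)$;
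2. $f(u(t))$ converges and $\dot u(t)\to0$ as $t\to\infty$;
3. every accumulation point of $u(t)$ belongs to $\mathbb X^*$.

If (C2) holds, then 2) and 3) hold for every schedule. With neither condition, every schedule gives

$$\lim_{T\to\infty}\frac1T\int_0^T\Big(\|\dot u(t)\|^2+\operatorname{dist}(u(t),\mathbb X^*)\Big)dt=0. \tag{8}$$

Condition (C1) plays the role of the integrability condition in [7]. The next result shows that it restricts only the schedule and excludes no problem.

*Corollary 1:* Assume (A).

1. There is a schedule $\varepsilon_0$, depending only on $q$, such that (C1) holds for every schedule that is eventually at most $\varepsilon_0$.
2. The default schedule satisfies (C1) if and only if $\int_0^1\omega(s)s^{-1}ds<\infty$. For the pair (4), this is true if a Slater point exists, and also if all $g_i$ are subanalytic (for example, semialgebraic or real analytic).
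3. Suppose a Slater point exists, and use (4) with the default schedule. Then $d(v(t))=O(e^{-t})$, and the multiplier estimates $\sigma(Av-b)$ and $\sigma\,\tilde g_i(v,\nu)_+$ are bounded.

*Remark 1:* By 2), the default network handles every problem covered by [4, Th. 3], without being given $\hat x$. The weight $\sigma$ is unbounded, but by 3) the coefficients of the constraint gradients remain bounded on those problems, as they do in [4].

*Remark 2:* If $f$ is pseudoconvex on $\mathbb X$, all stationary points are minimizers and (C2) holds. Then $u(t)$ approaches the optimal set for every schedule.

## V. Examples and Sharpness

*Example 1:* Consider

$$\min\ x_2-|x_3|\quad\text{such that}\quad (x_1\pm1)^2+x_2^2\le1,\quad |x_3|\le1,$$

where both signs are imposed. Here $\mathbb X=\{(0,0)\}\times[-1,1]$. On $\mathbb X$, the second component of every constraint subgradient is $0$, while that of every element of $\partial f$ is $1$. Hence there is neither a Slater point nor a Karush–Kuhn–Tucker point, and the network in [4] is not defined. By Corollary 1, Theorem 3 applies to (4) with the default schedule. The set of accumulation points is connected, so $u(t)$ converges to one of the three stationary points $(0,0,0)$ and $(0,0,\pm1)$.

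For the rest of the paper, fix a smooth function $\vartheta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$.

*Example 2:* The proof of $\dot u\to0$ in [4] assumes, in its equation (48), that a bounded monotone function has a vanishing derivative. The assertion itself can fail. Take a continuous $k:[0,\infty)\to[0,1]$ with $\int_0^\infty k\le1$ and $k(j)=1$ for all $j\in\mathbb N$, and put

$$u(t)=e^{-t}+\int_t^\infty k(s)\,ds .$$

Define $h(u(t))=-\dot u(t)$. Extend $h$ by zero on $(-\infty,0]$ and by the constant $h(u(0))$ beyond $u(0)$. Let

$$f(x)=\int_0^xh(y)\,dy,\qquad \tilde f(x,\mu)=\int_0^x\vartheta(y/\mu)h(y)\,dy.$$

Since $\partial f(0)=[0,1]$ and $|\partial_\mu\tilde f|\le2\int r|\vartheta'(r)|\,dr$, this is a smoothing function in the sense of [4].

Impose only $x^2-9\le0$, and use $\hat x=0$, $\mu_0=1$, and the function $\tilde\phi_3$ of [4]. The penalty gradient vanishes on $[0,2]$, so there the network in [4] reads $\dot u=-\nabla\tilde f(u,e^{-t})$. The function $u$ above solves it because $e^{-t}\le u(t)\le2$. However, $|\dot u(j)|\ge1$ for all $j$. This example does not contradict the other assertions of [4, Th. 3].

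Condition (C1) holds if $\omega(\varepsilon(t))=O(1/(t\ln^2t))$. The next theorem shows that $O(1/t)$ is not sufficient.

*Theorem 4:* Let $\varepsilon$ be any schedule with $\dot\varepsilon\le-\varepsilon$. On $\mathbb R^7$ there are a Lipschitz function $f$, a smoothing function $\tilde f$, and a convex $C^1$ function $g\ge0$ with nonempty compact zero set, with the following properties. For the constraint $g\le0$ and the pair $q=\tilde q=g$,

$$\omega(\varepsilon(t))=O(1/t),$$

and (7) has a solution for which $\dot u\notin L^2$, $\dot u(t)\not\to0$, $f(u(t))$ has no limit, and some accumulation point of $u$ is not Clarke stationary.

In particular, no schedule with $\dot\varepsilon\le-\varepsilon$, however fast, works for all problems and all penalty pairs.

## VI. Conclusion

For locally Lipschitz objectives and bounded convex feasible sets, the conclusions of [4, Th. 3] can be obtained without a constraint qualification, provided the schedule satisfies (C1). Such a schedule always exists, and the default one covers strictly feasible and subanalytic constraints. In exchange, the network has $2n$ states and satisfies the equality constraints only in the limit. We do not claim convergence to a single point in general, and we have not studied discretization or numerical performance.

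## Appendix

*Proof of Proposition 1:* A finite convex function with one nonempty bounded sublevel set has only compact sublevel sets. For $s>0$, the sets $\{q\le s\}$ are therefore compact neighborhoods of $\mathbb X$, and they decrease to $\mathbb X$ as $s\downarrow0$. This gives the first assertions.

If $d(x)>\omega(s)$, then $q(x)>s$. The point $x'=\Pi x+\frac{s}{q(x)}(x-\Pi x)$ has $q(x')\le s$ by convexity. Hence $s\,d(x)/q(x)=d(x')\le\omega(s)$. ∎

*Proof of Theorem 1:* The right side of (7) is continuous, so local solutions exist. Under the additional hypothesis it is locally Lipschitz in $(u,v)$, which gives uniqueness.

Fix $\bar x\in\mathbb X$ and let $c=\sup_\mu\tilde q(\bar x,\mu)<\infty$. By (5), $\tilde q\ge q$ grows at least linearly, uniformly in $\mu$. Hence there is a closed ball $\mathbb B$ centered at $\bar x$, containing $\mathbb X$, $u(0)$, and $v(0)$, outside which

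$$\tilde q(x,\mu)>\max\{1,c\},\qquad(\tilde q(x,\mu)-1)(\tilde q(x,\mu)-c)\ge\|x-\bar x\|.$$

For $v\notin\mathbb B$, convexity gives

$$\frac{d}{dt}\tfrac12\|v-\bar x\|^2\le\|\xi\|\|v-\bar x\|-\sigma(\tilde q(v,\nu)-c)\le0 .$$

So $v$ stays in $\mathbb B$. The same is true of $u$, because

$$u(t)=e^{a-t}u(a)+\int_a^te^{s-t}v(s)\,ds,\qquad 0\le a\le t, \tag{9}$$

is a convex combination. Bounded maximal solutions are global. ∎

In the next proofs, $D$ is the diameter of $\mathbb B$, $L$ bounds $\|\nabla\tilde f\|$ on $\mathbb B\times(0,1]$, and $\kappa>0$ is a constant in Definition 1 for both $\tilde f$ and $\tilde q$ on $\mathbb B$. By (6),

$$0\le\tilde q(x,\nu(t))\le\kappa e^{-t}\varepsilon(t),\qquad x\in\mathbb X. \tag{10}$$

We use the following published result.

*Lemma 1 ([15, Th. 3.2]):* Let $N$ be a norm on $\mathbb R^k$. Let $\Theta$ be a bounded curve that is *self-contracted*, meaning that

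$$N(\Theta(t_3)-\Theta(t_2))\le N(\Theta(t_3)-\Theta(t_1))\quad\text{for } t_1\le t_2\le t_3.$$

Then the length of $\Theta$ is at most $C$ times the diameter of its image, where $C$ depends only on $N$ and $k$.

*Proof of Theorem 2:* 1) Let $K=\max\{D,2(LD+\kappa+1)\}$. Fix $a\ge0$ and put $\omega_a=\omega(\varepsilon(a))$. Suppose $t\ge a$ and $d(v(t))\ge K\omega_a$. By (5), (10), and $\varepsilon(a)\ge\varepsilon(t)$,

$$\tilde q(v,\nu)-\tilde q(\Pi v,\nu)\ge\varepsilon(t)\big(d(v)/\omega_a-\kappa\big)>0 .$$

Since $\sigma\ge1/\varepsilon$, convexity yields

$$\frac{d}{dt}\tfrac12d(v)^2=\langle v-\Pi v,\dot v\rangle\le LD+\kappa-\frac{d(v)}{\omega_a}\le-\frac{d(v)}{2\omega_a}.$$

Thus $d(v)$ decreases at rate at least $1/(2\omega_a)$ while it is at least $K\omega_a$. If $a$ is so large that $2D\omega_a\le1$, then $d(v(s))\le K\omega_a$ for all $s\ge a+1$.

For large $t$, the choice $a=t/3$ gives $d(v(s))\le K\omega(\varepsilon(t/3))$ for all $s\ge t/2$. Now apply (9) on $[t/2,t]$ and use the convexity of $d$.

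2\) By 1), $\tilde q(v,\nu)\le q(v)+\kappa\nu\to0$. So the feedback term vanishes from some time $t_0$ on.

3\) For $t\ge t_0$ we have $\nabla\tilde q(v,\nu)=\varepsilon F$ and $\dot v=-\xi-F$. By (3) and (6),

$$\frac{d}{dt}\tilde q(v,\nu)\le\varepsilon\big(L\|F\|-\|F\|^2+\kappa\big)\le\varepsilon\,(L^2/4+\kappa).$$

Let $t_0\le s<t$ and $B=(L^2+2\kappa)^{1/2}$. Integrate over $[s,t]$, and use the monotonicity of $\varepsilon$ together with $\nu(s)-\nu(t)\le\varepsilon(s)(t-s)$. This gives

$$\tilde q(v(t),\nu(s))-\tilde q(v(s),\nu(s))\le B^2\varepsilon(s)(t-s).$$

By convexity, the left side is at least $\varepsilon(s)\langle F(s),v(t)-v(s)\rangle$. The factor $\varepsilon(s)$ cancels, and

$$\langle F(s),v(t)-v(s)\rangle\le B^2(t-s). \tag{11}$$

Fix $t$ and set $r(s)=\big(\|v(t)-v(s)\|^2+B^2(t-s)^2\big)^{1/2}$. By (11),

$$r\,r'=\langle\xi(s)+F(s),v(t)-v(s)\rangle-B^2(t-s)\le Lr\le Br .$$

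Hence $r(s)+B(t-s)$ is nonincreasing on $[t_0,t]$. This says that $\Theta(s)=(v(s),Bs)$ is self-contracted for the norm

$$N(x,\tau)=(\|x\|^2+\tau^2)^{1/2}+|\tau|$$

on $\mathbb R^{n+1}$. Lemma 1 on $[t,t+1]$ gives $\int_t^{t+1}\|\dot v\|\le C(D+B)$, with $C$ depending only on $n$. Since $F=-\dot v-\xi$, we may take $M=C(D+B)+L$. ∎

We now derive the energy estimates for Theorem 3. Let $t\ge t_0$ and $w=\dot u=v-u$, so that $\dot w=-\xi-F-w$. By convexity, (10), and $\tilde q\ge0$,

$$\langle F,x-v\rangle\le\kappa e^{-t},\qquad x\in\mathbb X. \tag{12}$$

Taking $x=\Pi u$ gives $-\langle F,w\rangle\le\|F\|\delta+\kappa e^{-t}$. Define

$$V=\tilde f(u,\nu)+\tfrac12\|w\|^2,\qquad E=\|F\|\delta+2\kappa e^{-t}.$$

The function $V$ is bounded. By (3) and (6), almost everywhere,

$$\dot V\le-\|w\|^2+E,\qquad \frac{d}{dt}\tfrac12\|w\|^2\le L\|w\|+E. \tag{13}$$

Since $\delta$ is nonincreasing, Theorem 2 gives

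$$\int_t^{t+1}E\le M\delta(t)+2\kappa e^{-t}\longrightarrow0. \tag{14}$$

*Lemma 2:* Let $J(t)=\int_{t-1}^{t+1}\|w\|^2$. If $t_k\to\infty$ and $J(t_k)\to0$, then $w(t_k)\to0$ and all accumulation points of $\{u(t_k)\}$ lie in $\mathbb X^*$.

*Proof:* Integrate the second inequality in (13) over $[s,t]$ and average over $s\in[t-1,t]$:

$$\tfrac12\|w(t)\|^2\le\int_{t-1}^t\big(\tfrac12\|w\|^2+L\|w\|+E\big).$$

By (14) and the Cauchy–Schwarz inequality, $w\to0$ uniformly on $I_k=[t_k,t_k+1]$.

Pass to a subsequence with $u(t_k)\to x^*$. Then $x^*\in\mathbb X$ by Theorem 2, and both $u$ and $v$ tend to $x^*$ uniformly on $I_k$. By 3) of Definition 1, $\sup_{I_k}\operatorname{dist}(\xi,\partial f(x^*))\to0$. The set $\partial f(x^*)$ is convex and compact, so along a further subsequence $\int_{I_k}\xi\to\xi^*\in\partial f(x^*)$.

For $x\in\mathbb X$, (12) gives

$$\frac{d}{dt}\tfrac12\|v-x\|^2\le\langle\xi,x-v\rangle+\kappa e^{-t}.$$

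Integrating over $I_k$ and letting $k\to\infty$, we obtain $0\le\langle\xi^*,x-x^*\rangle$. ∎

*Proof of Theorem 3:* We first note that convergence of $V$ implies 2) and 3). Indeed, (13) and (14) then give $J(t)\to0$. Lemma 2 yields 3) and $w\to0$, and hence $f(u(t))-V(t)\to0$.

Assume (C1). Then $\delta$ is integrable and nonincreasing, so $E$ is integrable by (14). The bounded function $V(t)+\int_t^\infty E$ has derivative at most $-\|w\|^2$. Therefore $w\in L^2$ and $V$ converges.

Assume (C2). We use the level-crossing argument familiar from stochastic approximation [18]. If $V$ does not converge, choose

$$\liminf V<c<c'<\limsup V\quad\text{with } c\notin f(\mathbb X^*).$$

There are intervals $[a_k,b_k]$ with $a_k\to\infty$, $V(a_k)=c$, $V(b_k)=c'$, and $V\ge c$ on $[a_k,b_k]$. By (13) and (14), $b_k>a_k+2$ for large $k$. The same estimates then give $J(a_k+1)\to0$ and $V(a_k+1)\to c$. By Lemma 2, any accumulation point $x^*$ of $u(a_k+1)$ lies in $\mathbb X^*$ and has $f(x^*)=c$. This is a contradiction, so $V$ converges.

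In general, (13) and (14) give $\int_0^T\|w\|^2=o(T)$, and hence $\int_1^TJ=o(T)$. Fix $\alpha>0$. By Lemma 2, $J$ is bounded below by a positive constant at all sufficiently large times at which $\operatorname{dist}(u,\mathbb X^*)\ge\alpha$. These times therefore have density zero. Since $u$ is bounded and $\alpha$ is arbitrary, (8) follows. ∎

*Proof of Corollary 1:* 1) Choose $s_k>0$ with $\omega(s_k)\le2^{-k}$, and a schedule with $\varepsilon_0(k)\le s_k$ for all $k$.

2\) The equivalence follows from the substitution $s=e^{-t}$. If the $g_i$ are subanalytic, then $q$ and $d$ are continuous subanalytic functions with the same zero set. The Łojasiewicz inequality [19, Th. 6.4] gives $d\le Cq^\alpha$ on a closed ball containing $\{q\le1\}$, for some $\alpha>0$. Thus $\omega(s)=O(s^\alpha)$.

Under (2), we recall the standard error bound argument [20]. Let $x$ range over a bounded set, and let $x'$ be its projection onto $\{Ax=b\}$. Both $\|x-x'\|$ and $a=\max_ig_i(x')_+$ are $O(\sqrt{q(x)})$. With $\beta=-\max_ig_i(\hat x)$, the point $(\beta x'+a\hat x)/(\beta+a)$ is feasible and within $O(a)$ of $x'$. So $q\ge c\,d^2$ on each bounded set, for some $c>0$, and $\omega(s)=O(\sqrt s)$.

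3\) For (4) we have $\tilde q(\cdot,\nu)\le Ce^{-2t}$ on $\mathbb X$. Hence, for $t\ge t_0$,

$$\frac{d}{dt}\tfrac12d(v)^2\le L\,d(v)-e^t\big(c\,d(v)^2-Ce^{-2t}\big).$$

Whenever $r=e^td(v)\ge1$, this gives $\dot r\le r+e^t(L+C-cr)$. The right side is negative if $e^t\ge2/c$ and $r>2(L+C)/c$, so $r$ is bounded. Finally, $\|Av-b\|$ and $\tilde g_i(v,\nu)_+$ are $O(d(v)+\nu)$. ∎

*Proof of Theorem 4:* Write $x=(y,z,\zeta)\in\mathbb R^4\times\mathbb R^2\times\mathbb R$. We first construct $g$ and a trajectory, and then fit $f$ to them. The penalty will do an infinite amount of work on $y$, and this work will drive $z$ around a circle. The construction of $g$ is inspired by the nested convex sets with nonsummable Hausdorff gaps in [21].

*Step 1: A curve and a family of half-spaces.* Let

$$\gamma(s)=2^{-1/2}(\cos s,\ \sin s,\ \cos\sqrt2s,\ \sin\sqrt2s).$$

Then $\|\gamma\|=1$, $\|\gamma'\|^2=3/2$, and $\langle\gamma(s),\gamma(s+r)\rangle=1-\Delta(r)$, where

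$$\Delta(r)=\sin^2(r/2)+\sin^2(r/\sqrt2)\le r^2 .$$

The function $\Delta$ is strictly increasing on $[0,1]$. There is also $c_0>0$ with

$$\Delta(r)\ge c_0r^{-2},\qquad r\ge1. \tag{15}$$

To see this, let $j$ and $k$ be the integers nearest to $\alpha=r/(2\pi)$ and $\sqrt2\alpha$. Then $\Delta(r)\ge4(\alpha-j)^2+4(\sqrt2\alpha-k)^2$. If $j=0$, this is at least $\pi^{-2}$. Otherwise it is at least $(\sqrt2j-k)^2\ge(\sqrt2j+k)^{-2}$, and $j,k=O(r)$.

For a small $\beta>0$, put

$$T(t)=t+2,\qquad\rho=1+1/T,\qquad s=2\beta\sqrt T,$$

$$p=\rho\,\gamma(s),\qquad a=\gamma(s-9\dot s),\qquad \ell_\tau(y)=\langle a(\tau),y-p(\tau)\rangle .$$

With $r_0=9\dot s(\tau)$ and $r=r_0+s(t)-s(\tau)$, we have

$$\langle a(\tau),p(t)\rangle=\rho(t)(1-\Delta(r)),\qquad\Delta(r_0)\le81\beta^2/T(\tau).$$

For small $\beta$, it follows that $r_0\le1$ and

$$\langle a(\tau),p(\tau)\rangle>1+\frac1{2T(\tau)}. \tag{16}$$

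We claim that, for small $\beta$,

$$\ell_\tau(p(t))<0\ \text{ if }\tau<t,\qquad \ell_\tau(p(t))>0\ \text{ if }t<\tau\le t+1. \tag{17}$$

There are three cases.

- If $T(t)\ge2T(\tau)$, then $\|p(t)\|\le1+1/(2T(\tau))$, and (16) applies.
- If $T(\tau)<T(t)<2T(\tau)$, then $r_0<r\le10\beta\sqrt{T(\tau)}$. We have $\Delta(r)>\Delta(r_0)$, by monotonicity when $r\le1$, and by (15) when $r>1$ and $8100\beta^4<c_0$. Also $\rho(t)<\rho(\tau)$.
- If $t<\tau\le t+1$, then $0\le r<r_0$ and $\rho(t)>\rho(\tau)$.

This proves (17).

*Step 2: The constraint.* With $R>1$ to be fixed in Step 4, let

$$g(x)=\int_0^\infty\Big[\ell_\tau(y)_++(\|y\|-\rho(\tau))_+\Big]|\dot\varepsilon(\tau)|\,d\tau+(\|(z,\zeta)\|-R)_+^2 .$$

This function is convex and nonnegative. By (16), its zero set is

$$\mathbb X=\{\|y\|\le1,\ \|(z,\zeta)\|\le R\}.$$

For fixed $y$, the map $\tau\mapsto\ell_\tau(y)$ is analytic. It takes negative values, by (16) and because $\gamma$ has mean zero. Its zeros therefore form a null set, as do those of $\|y\|-\rho(\tau)$. Dominated convergence shows that $g$ is $C^1$.

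The hypothesis on the schedule gives $\varepsilon(\tau)\le e^{t-\tau}\varepsilon(t)$ for $\tau\ge t$. If $g(x)\le\varepsilon(t)$, then

$$(\|y\|-\rho(t/2))_+\le\frac{\varepsilon(t)}{\varepsilon(t/2)}\le e^{-t/2},\qquad(\|(z,\zeta)\|-R)_+\le e^{-t/2}.$$

Hence $\omega(\varepsilon(t))=O(1/t)$.

Consider a point with $y=p(t)$ and $\|(z,\zeta)\|<R$. By (16) and (17), $g\le\varepsilon(t)\le1$ there, so $\sigma=1/\varepsilon(t)$. The penalty force has only a $y$ component, namely

$$F(t)=\gamma(s(t))+\int_{S_t}a(\tau)\,\lambda_t(d\tau).$$

Here $\lambda_t$ is the probability measure $|\dot\varepsilon(\tau)|\,d\tau/\varepsilon(t)$ on $(t,\infty)$, and $S_t=\{\tau>t:\ell_\tau(p(t))>0\}$ contains $(t,t+1]$. Consequently,

$$\lambda_t(S_t)\ge\tfrac12,\qquad\int(\tau-t)\,\lambda_t(d\tau)=\int_t^\infty\frac{\varepsilon(\tau)}{\varepsilon(t)}\,d\tau\le1. \tag{18}$$

*Step 3: The motion in $y$.* Let $v_y=p$, and let $u_y$ solve $\dot u_y=p-u_y$ with $u_y(0)=p(0)$. Put

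$$\xi_y=-\dot p-F,\qquad P=\langle\xi_y,\dot u_y\rangle .$$

Both are continuous and bounded. The function $\phi=\dot u_y-\dot p+\ddot p$ satisfies $\dot\phi=-\phi+\dddot p$, and $\dddot p=O(T^{-3/2})$. Thus

$$\dot u_y=\dot s\,\gamma'(s)-\dot s^2\gamma''(s)+O(T^{-3/2}).$$

Let $h=\frac32\dot s^2=3\beta^2/(2T)$. We have $a=\gamma(s)-9\dot s\gamma'(s)+O(1/T)$, $\langle\gamma,\gamma'\rangle=0$, and $\langle\gamma,\gamma''\rangle=-3/2$. So, up to errors $O(T^{-3/2})$,

$$\langle\dot p,\dot u_y\rangle=h,\qquad\langle\gamma(s),\dot u_y\rangle=h,\qquad\langle a,\dot u_y\rangle=-8h .$$

Since $\|\dot a\|$ is decreasing, for $\tau\ge t$ we also have

$$|\langle a(\tau)-a(t),\dot u_y(t)\rangle|\le(\tau-t)\big(h+O(T^{-3/2})\big).$$

Together with (18), these estimates give $h-O(T^{-3/2})\le P\le7h+O(T^{-3/2})$. Hence there are $t_1$, $c_1\in(0,1]$, and $c_2$ with

$$c_1/T\le P\le c_2/T,\qquad t\ge t_1. \tag{19}$$

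*Step 4: The motion in $z$ and $\zeta$.* Solve

$$\dot\theta=\psi,\qquad\dot\psi=-\psi+\sin\theta+P/\psi,\qquad\theta(0)=0,$$

with $\psi(0)$ so large that $\psi\ge1$ on $[0,t_1]$. For $t\ge t_1$, we have $\dot\psi>0$ whenever $\psi=c_1/(3T)$, so $\psi\ge c_1/(3T)$. Also $\dot\psi<0$ when $\psi$ is large. Thus the solution is global, and $\psi$ and $P/\psi$ are bounded.

The identity

$$\frac{d}{dt}\big(\tfrac12\psi^2+\cos\theta\big)=P-\psi^2$$

and (19) give $\int_0^\infty\psi^2=\infty$. As $\psi$ is positive and bounded, $\theta\to\infty$.

If $t\ge t_1$, $\sin\theta\ge1/2$, and $\psi\le1/4$, then $d(\psi^2)/d\theta=2\dot\psi\ge1/2$. Therefore, for large $t$,

$$\psi\ge1/4\quad\text{whenever }\theta\in[\pi/3,2\pi/3]+2\pi\mathbb Z. \tag{20}$$

Set $u_z=(\cos\theta,\sin\theta)$ and

$$u=(u_y,u_z,e^{-t}),\qquad v=u+\dot u=(p,\ u_z+\dot u_z,\ 0),$$

$$\xi=(\xi_y,\ -\ddot u_z-\dot u_z,\ 0).$$

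Fix $R>\sup\|u_z+\dot u_z\|\ge1$. Then $\xi$ is continuous and bounded, and $\dot v=-\xi-\nabla g(v)/\varepsilon$.

Let $\mathbf e$ be the unit vector in the $z_1$ direction and $\eta=\xi-\mathbf e$. Direct computation gives

$$\langle\eta,\dot u\rangle=P-\psi(\dot\psi+\psi)+\psi\sin\theta=0, \tag{21}$$

$$\langle\eta,\mathbf e\rangle=\psi^2\cos\theta+(\sin\theta+P/\psi)\sin\theta-1 .$$

By (19) and (20),

$$\langle\eta(t_k),\mathbf e\rangle\to0\quad\text{if }t_k\to\infty\text{ and }u_z(t_k)\to(0,1). \tag{22}$$

*Step 5: The objective.* The curve $\Gamma=u([0,\infty))$ is a $C^1$ graph over $0<\zeta\le1$ and is closed in $U=\{\zeta>0\}$. By (21),

$$\langle\eta(t),u(t')-u(t)\rangle=o(\|u(t')-u(t)\|)$$

as $t'-t\to0$, uniformly on compact intervals. This is the hypothesis of Whitney's $C^1$ extension theorem [22] for the values $0$ and the gradients $\eta$ on $\Gamma$. Applying it locally and using a partition of unity, we obtain $H\in C^1(U)$ with $H(u(t))=0$ and $\nabla H(u(t))=\eta(t)$.

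Let $\mathcal N$ be the open set of all $x\in U$ for which some $t$ satisfies

$$\|x-u(t)\|+\|\nabla H(x)-\eta(t)\|<\min\{1,\zeta\}.$$

Choose a smooth $\chi:U\to[0,1]$ that is supported in $\mathcal N$ and equals $1$ near $\Gamma$. Choose a smooth $\varrho>0$ on $U$ with

$$\varrho\,(1+\|\nabla\chi\|)+\|\nabla\varrho\|\le\min\{1,\zeta^2\}.$$

Such a function is obtained by summing a locally finite, compactly supported partition of unity with sufficiently small positive coefficients. Put $W=\chi\varrho\tanh(H/\varrho)$ on $U$ and $W=0$ elsewhere. Then $W(u(t))=0$ and $\nabla W(u(t))=\eta(t)$. On $U$,

$$|W|\le\zeta^2,\qquad\big\|\nabla W-\chi\operatorname{sech}^2(H/\varrho)\nabla H\big\|\le\min\{1,\zeta^2\}. \tag{23}$$

Since $\nabla H$ is bounded on $\mathcal N$, the function $W$ is Lipschitz on $\mathbb R^7$. Define

$$f(x)=z_1+W(x),\qquad\tilde f(x,\mu)=z_1+\vartheta(\zeta/\mu)W(x).$$

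By (23), $\partial_\mu\tilde f=O(\mu)$ and $\nabla\tilde f=\mathbf e+\vartheta(\zeta/\mu)\nabla W+O(\mu)$. This gives 1), 2), and 4) of Definition 1, and 3) at points with $\zeta\ne0$. At a point with $\zeta=0$, the convex set $\partial W$ contains $0$ and all limits of $\nabla W$, so 3) holds there too.

Along the trajectory $\zeta=e^{-t}\ge\nu(t)$, and therefore $\nabla\tilde f(u(t),\nu(t))=\xi(t)$. Hence $(u,v)$ solves (7).

*Step 6: Failure of the conclusions.* We have $\|\dot u\|\ge\psi$. Step 4 thus gives $\dot u\notin L^2$ and $\dot u\not\to0$. The value $f(u(t))=\cos\theta(t)$ has no limit.

Finally, $u$ has an accumulation point $x^*\in\mathbb X$ with $z=(0,1)$ and $\zeta=0$. By (22), (23), and the definition of $\mathcal N$, we have $\langle\nabla W(x),\mathbf e\rangle\to0$ as $x\to x^*$ with $\zeta\neq0$. Clarke's gradient formula [1, Th. 2.5.1], in which the null set $\{\zeta=0\}$ may be omitted, gives $\langle\xi^*,\mathbf e\rangle=1$ for every $\xi^*\in\partial f(x^*)$. Since $R>1$, the point $x^*-\alpha\mathbf e$ is feasible for small $\alpha>0$. Hence $x^*\notin\mathbb X^*$. ∎
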